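# Arithmetic thresholds for exact regularization of optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small quadratic penalty leaves an optimal transport plan unchanged. With $d$ sources, $d$ targets, and Gaussian costs, the largest such penalty is known to have order $1/(d\sqrt{\log d})$. This paper asks what happens when the two counts differ, and shows that the answer depends on their arithmetic. Removing one source lowers the threshold by a factor of order $\sqrt d$, and the limit law then involves the Brownian continuum random tree. For $m\gg d^2$ sources, with $m$ coprime to $d$, an explicit Diophantine sum determines the failure probability up to constants. The resulting loss ranges from $d^{1/4}$ to $d^{1/2}$, according to how well $m/d$ is approximated by simpler fractions.

## 1. Introduction

Quadratic regularization makes a transport problem strongly convex, and a small enough penalty does so without moving the solution [11]. Friedlander, Kubal, Plan, and Scott [7] estimate the admissible size of the penalty by drawing the costs at random. Their transport example is the Birkhoff polytope, where sources and targets are equal in number. Samples often have unequal sizes, and we ask whether this matters.

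Let $m$ sources each hold unit mass, and let $d$ targets each demand $\alpha:=m/d$. With $\mathbf e$ the all-ones vector, the feasible plans form the polytope
$$Q_{m,d}:=\{X\in\mathbb R^{m\times d}\mid X\ge0,\ X\mathbf e=\mathbf e,\ X^T\mathbf e=\alpha\mathbf e\}.$$
For a matrix $G$ with independent standard normal entries, consider
$$\text{minimize }\{-G\cdot X+\tfrac\varepsilon2\|X\|_F^2\mid X\in Q_{m,d}\}.\tag{$P_\varepsilon$}$$
Almost surely $P_0$ has a unique solution $X^\star$. The *exact regularization event* $\mathrm{ER}(\varepsilon)$ occurs when $X^\star$ also solves $P_\varepsilon$. The *threshold* $\overline\varepsilon$ is the supremum of such $\varepsilon$.

Put $\beta:=\sqrt{2\log d}$. When $d$ divides $m$, the vertices are 0/1 matrices, and Friedlander [6, Theorem 3.1] gives
$$\mathbb P(\mathrm{ER}(\varepsilon))\ge\exp(-\varepsilon m\beta-\tfrac12\varepsilon^2m).\tag{1.1}$$
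For $m=d$, the variable $m\beta\overline\varepsilon$ is asymptotically standard exponential [6, Corollary 4.1]. We show that for coprime sizes the scale $1/(m\beta)$ can be wrong by a power of $d$.

Throughout, $c,C>0$ are absolute constants, $\asymp$ means equality up to such constants, and limits are taken as $d\to\infty$. We write $\{x\}$ for the fractional part of $x$, and $\langle x\rangle$ for its distance to $\mathbb Z$. The sawtooth function is $f(x):=2\{x\}-1$ off the integers, with $f=0$ on them.

### 1.1. Split trees and inner cones

Assume from now on that $\gcd(m,d)=1$. The support of a vertex $X$ is a bipartite forest. A component with $b$ columns has $b\alpha$ rows, so $b=d$ and the support is a spanning tree. If $S_i$ is the support of row $i$, the normal cone $N(X)$ consists of the matrices $G$ for which some $u,v$ satisfy
$$G_{ij}=u_i+v_j\quad(j\in S_i),\qquad G_{ij}\le u_i+v_j\quad(j\notin S_i).\tag{1.2}$$

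Call $X$ *binary* if every $|S_i|\le2$. Exactly $d-1$ rows are then split between two columns, and these pairs form a tree $T$ on $[d]$, the *split tree*.

For an edge $jk$ of any tree $T$ on $[d]$, let $B_{jk}$ count the vertices on the side of $j$. Define numbers $\ell_j$, and a *height* $h$ up to an additive constant, by
$$\ell_j:=\alpha-\sum_{k\sim j}\{B_{jk}\alpha\},\qquad h_j-h_k=f(B_{jk}\alpha)\quad(jk\in T).$$

**Proposition 1.1 (Binary vertices).**

1. The $\ell_j$ are integers with sum $m-d+1$. If they are nonnegative, $T$ is the split tree of exactly $m!/\prod_j\ell_j!$ vertices. Each of these sends $\ell_j$ whole rows to column $j$.
2. If $m=\kappa d-1$ for an integer $\kappa\ge1$, every vertex is binary. Every tree has $\ell_j=\kappa-1$, and one may take $h_j=d^{-1}\sum_k\operatorname{dist}_T(j,k)$.
3. For binary $X$, set $\theta_{ik}:=0$ if $k\in S_i$, and otherwise $\theta_{ik}:=(X_{ij}+h_k-h_j)_+$ for any $j\in S_i$. The costs for which $X$ solves both $P_0$ and $P_\varepsilon$ form the *inner cone*
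$$N(X)\cap[N(X)+\varepsilon X]=N(X)-\varepsilon\theta.$$

Thus $-\varepsilon\theta$ plays the role of the representer vector of [7, §2.2]. Its entries can be large because $h$ accumulates along the paths of $T$.

### 1.2. The two thresholds

Let $(\mathcal T,\operatorname{dist},\lambda)$ be the Brownian continuum random tree [1]. It is a compact real tree with a nonatomic probability measure $\lambda$ of full support. The subtree spanned by $n\ge2$ independent $\lambda$-points has these points as leaves and branch points of degree three. Its shape and its $2n-3$ edge lengths have joint density $Le^{-L^2/2}$, where $L$ is the total length. Define
$$H(x):=\int\operatorname{dist}(x,z)\,\lambda(\mathrm dz),\qquad \Theta:=\iint(H(y)-H(x))_+\,\lambda(\mathrm dx)\lambda(\mathrm dy).$$

**Theorem 1.2 (One source short of a multiple).** Let $m=\kappa d-1$, where the integer $\kappa\ge1$ may depend on $d$. For every $t>0$,
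$$\mathbb P\Big(\sqrt{\kappa(\kappa+1)}\,d^{3/2}\beta\,\overline\varepsilon\ge t\Big)\longrightarrow\mathbb E\,e^{-t\Theta},$$
and $0<\Theta<\infty$ almost surely.

In particular, on $Q_{d-1,d}$ the variable $2d^{3/2}\sqrt{\log d}\;\overline\varepsilon$ converges in law to $E/\Theta$, where $E$ is an independent standard exponential.

For general coprime sizes, define
$$D(m,d):=\sum_{q=1}^{d-1}\frac1{q^2\sqrt{\langle qm/d\rangle}},\qquad\sigma:=d^{1/4}\sqrt{D(m,d)}.$$

**Theorem 1.3 (Arithmetic threshold).** Suppose that $\gcd(m,d)=1$ and $m/d^2\to\infty$. For every $t>0$ and all sufficiently large $d$,
$$c\min\{1,t\}\le\mathbb P\Big(\mathrm{ER}^c\Big(\frac t{m\beta\sigma}\Big)\Big)\le Ct.$$

#### 1.2.1. Examples and remarks

At a fixed small failure probability, Theorem 1.3 says that the admissible penalty is smaller than in (1.1) by a factor of order $\sigma$. Since $1\le D\le2\sqrt d$, this loss has order between $d^{1/4}$ and $d^{1/2}$.

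| $m$ modulo $d$ | Order of $D$ | Order of the loss $\sigma$ |
|---|---|---|
| $\pm1$ | $d^{1/2}$ | $d^{1/2}$ |
| $\pm r$, with $1\le r\le d^{2/3}$ | $(d/r)^{1/2}$ | $d^{1/2}r^{-1/4}$ |
| $F_{n-1}$, with $d=F_n$ (Fibonacci) | $1$ | $d^{1/4}$ |

In the second row, the terms with $q\le d/(2r)$ equal $q^{-5/2}\sqrt{d/r}$, and the others sum to $O(r/\sqrt d)$. In the third, $\langle q\alpha\rangle\ge c/q$. For prime $d$, the average of $D$ over nonzero residues is bounded, so the loss $d^{1/4}$ is typical.

Theorem 1.2 also shows that the membership condition $X\in N(X)$ cannot be dropped from [7, Corollary 2.2], even for nearly square transport. On $Q_{d-1,d}$, at $\varepsilon=\frac12d^{-3/2}$, that bound would limit the failure probability to $\frac12+o(1)$. The true probability tends to one.

### 1.3. Summary of contributions

1. *Inner cones without membership.* Section 2 reduces the probability of exact regularization to the variation of $h$ over the split tree.
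2. *A limit law.* Section 3 identifies the scaling limit of distances in the split tree when $m\equiv-1\pmod d$. This yields Theorem 1.2.
3. *Dependence on arithmetic.* Section 4 gives an exact identity for height differences in a uniform tree and extracts $D(m,d)$ from it. This yields Theorem 1.3.

Section 5 collects the proofs.

### 1.4. Recent work

González-Sanz and Nutz [8] characterize the quadratic threshold for deterministic costs. The average-case framework is due to [7], and the closest sharp result is [6]. The transport bounds in [6, 7] use the fact that all vertices lie on a sphere, and [6] treats only 0/1 polytopes. We know of no earlier determination of the average-case threshold for coprime sizes.

Several of our tools have precedents. Klee and Witzgall [10] enumerated the vertices for $m=\kappa d\pm1$. Conditioning on the optimal basis goes back to Dyer, Frieze, and McDiarmid [5], and Mordant [12] combines dual coordinates with the matrix-tree theorem for random assignment. Nair, Prabhakar, and Sharma [13] obtain exact laws for nearly square exponential cost matrices. Xu [16, Lemma A.1] uses plans with $d-1$ split rows to prove a deterministic counterpart of the Dirichlet law in Lemma 2.1. We use that law as a tool and claim no novelty for it. Spanning trees attached to assignment problems are also studied in [4].

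Continuum limits of spanning trees are known for product weights [3], high-dimensional transitive graphs [14], and dense graphs [2]. Proposition 3.1 is a version for our unevenly weighted graph.

## 2. Gaussian measure of the inner cones

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For nonempty $S\subseteq[d]$, define
$$W_S(v):=\int_{\mathbb R}\prod_{j\in S}\phi(u+v_j)\prod_{k\notin S}\Phi(u+v_k)\,\mathrm du.$$
Adding a constant to $v$ does not change $W_S$. Also $\partial W_S/\partial v_k=W_{S\cup\{k\}}$ for $k\notin S$.

The number $p_j:=W_{\{j\}}(v)$ is the probability that $j$ maximizes $g_j-v_j$ for a standard Gaussian vector $g$. Let $\mathrm{UST}_p$ be the law on spanning trees of $[d]$ proportional to $\prod_{jk\in T}W_{jk}(v)$. When $v$ and $p$ are random, they are those associated with $X^\star$ by (1.2).

**Lemma 2.1 (Exact laws).** The map $v\mapsto p$, with $v_d=0$, is a diffeomorphism onto the open simplex. For a tree $T$ with $\ell\ge0$,
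$$\mathbb P(X^\star\text{ is binary with split tree }T,\ p\in\mathrm dp)=\mathrm{UST}_p(T)\,\mathrm{Dir}_{\ell+\mathbf e}(\mathrm dp),\tag{2.1}$$
where $\mathrm{Dir}$ denotes the Dirichlet law. For binary $X$,
$$\mathbb P(\mathrm{ER}(\varepsilon)\mid X^\star=X,\,v)=\prod_{i=1}^m\frac{W_{S_i}(v-\varepsilon\theta_i)}{W_{S_i}(v)},\tag{2.2}$$
where $\theta_i$ is row $i$ of $\theta$.

Call $p$ *spread* if $d^{-3}\le p_j\le(\log d)^2/d$ for all $j$. Let $A:=\{j\mid p_j<1/(d\log d)\}$, so that $p(A)\le1/\log d$.

**Lemma 2.2 (Approximate factorization).** The following hold uniformly over spread $p=p(v)$, for large $d$.

1. If $1\le|S|\le3$ and $\|v'-v\|_\infty\le\beta^{-2}$, then
$$W_S(v')\asymp(|S|-1)!\,\beta^{|S|-1}\prod_{j\in S}p_j.$$
The ratio of the two sides tends to one when $S\cap A=\emptyset$.
2. With $\Delta_{jk}:=|\log(p_j/p_k)|$, there are $\omega_j>0$ such that
$$\Big|\log\frac{\omega_j}{\omega_k}\Big|\le C\Delta_{jk},\qquad\Big|\log\frac{W_{jk}}{\omega_j\omega_k}\Big|\le C\beta^{-4}\Delta_{jk}^2.$$

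**Corollary 2.3 (Conditional failure rate).** Let $X$ be binary, $p$ spread, and $\varepsilon d\le\beta^{-2}$. Then
$$-\log\mathbb P(\mathrm{ER}(\varepsilon)\mid X^\star=X,\,p)=\varepsilon\beta\sum_{i,k}\chi_{ik}|S_i|p_k\theta_{ik}.\tag{2.3}$$
Here $\chi_{ik}\asymp1$, and $\chi_{ik}\to1$ uniformly when $S_i\cup\{k\}$ avoids $A$. Moreover,
$$\sum_{i,k}|S_i|p_k\theta_{ik}=\sum_{j,k}(\ell_j+2)p_k(h_k-h_j)_++O(m).\tag{2.4}$$

## 3. Distances in the split tree

When $m=\kappa d-1$, formula (2.1) says that $p\sim\mathrm{Dir}_{\kappa\mathbf e}$ and that, given $p$, the split tree has law $\mathrm{UST}_p$. The height is an average of distances, so the next result determines its limit.

**Proposition 3.1 (Distances).** Let $p$ be spread with $\|p\|^2\le3/d$, and let $T\sim\mathrm{UST}_p$.

1. For large $d$, $\mathbb P(jk\in T)\le C(p_j+p_k)$ and $\mathbb E\operatorname{dist}_T(j,k)^2\le Cd$.
2. Fix $n$, and choose any distinct $x_1,\dots,x_n\in[d]$. The matrix $(\|p\|\operatorname{dist}_T(x_a,x_b))_{a,b}$ converges in law to the distance matrix of $n$ independent $\lambda$-points of $\mathcal T$.

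## 4. Heights and Diophantine approximation

For tall matrices, the limiting law of the split tree does not depend on the residue of $m$. The arithmetic enters only through $h$.

**Proposition 4.1 (Uniform split trees).** Suppose that $m/d^2\to\infty$. Then $X^\star$ is binary with probability tending to one, $\max_j|dp_j-1|\to0$ in probability, and the split tree is within $o(1)$ of a uniform tree in total variation.

Now let $T$ be uniform, let $J,J'$ be independent uniform vertices, and put $Z:=h_J-h_{J'}$. Deleting the edges of the path from $J$ to $J'$ leaves components of sizes $Y_1,\dots,Y_\tau$, in order. Set $b_0:=0$ and $b_i:=Y_1+\dots+Y_i$. Then $Z=\mathcal Z(0)$, where
$$\mathcal Z(\xi):=\sum_{i=0}^{\tau-1}f(b_i\alpha-\xi).$$
Although the phase $\xi=0$ looks special, it can be replaced by a uniform phase at the cost of a bounded error. This makes Fourier analysis available.

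**Lemma 4.2 (Random phase).** Let $U$ be uniform on $[-1,1]$ and $\xi$ uniform on $[0,1]$, both independent of $(T,J,J')$. Then $Z+U$ and $\mathcal Z(\xi)$ have the same law.

**Proposition 4.3 (Height differences).** For large $d$, $\ \mathbb E|Z|\asymp(\mathbb EZ^2)^{1/2}\asymp\sigma$.

## 5. Proofs

*Proof of Proposition 1.1.* (1) Delete from the support the row $i$ that is split over $jk$. The demand $B_{jk}\alpha$ on the side of $j$ is met by whole rows and by $X_{ij}\in(0,1)$. Hence $X_{ij}=\{B_{jk}\alpha\}$, and column $j$ receives $\ell_j$ whole rows.

For any tree, $\sum_{k\sim j}B_{jk}\equiv1\pmod d$, so $\ell_j$ is an integer. The two fractions on an edge add to one, so $\sum_j\ell_j=m-d+1$. Each allocation of the rows, one to each edge and $\ell_j$ to column $j$, gives a feasible matrix with acyclic support, hence a vertex.

(2) Deleting a row with $r\ge2$ nonzero entries leaves components with $n_1,\dots,n_r$ columns. The row's entries are $\{n_a\alpha\}=1-n_a/d$. They sum to $r-1$, so $r=2$. Also $\sum_{k\sim j}\{B_{jk}\alpha\}=\sum_{k\sim j}B_{kj}/d=1-1/d$, which gives $\ell_j=\kappa-1$. Finally, the mean distances from adjacent $j$ and $k$ differ by $1-2B_{jk}/d=f(B_{jk}\alpha)$.

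(3) By (1), there is a vector $a$ with $X_{ij}=a_i+h_j$ on the support. Let $G$ satisfy (1.2). Then $G-\varepsilon X\in N(X)$ exactly when $G_{ik}\le u_i+v_k-\varepsilon(a_i+h_k)$ off the support. Combining this with (1.2) replaces $a_i+h_k$ by its positive part $\theta_{ik}$. ∎

*Proof of Lemma 2.1.* We have $p=-\nabla V$ for $V(v):=\mathbb E\max_j(g_j-v_j)$. The Hessian of $V$ is the graph Laplacian with weights $W_{jk}>0$, so $V$ is strictly convex on $\{v_d=0\}$. For $p$ in the open simplex, $V(v)+p\cdot v\ge p\cdot v-\min_jv_j$ is coercive. Thus $v\mapsto p$ is a diffeomorphism. By the matrix-tree theorem, its absolute Jacobian is $\sum_T\prod_{jk\in T}W_{jk}$.

The support of $X$ is a tree, so the map from $(u,v)$ to the entries of $G$ on the support has determinant $\pm1$. Integrating out the other entries and $u$ gives
$$\mathbb P(X^\star=X,\ v\in\mathrm dv)=\prod_iW_{S_i}(v)\,\mathrm dv=\prod_jp_j^{\ell_j}\prod_{jk\in T}W_{jk}\,\mathrm dv.$$
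Multiply by $m!/\prod_j\ell_j!$ and change variables to $p$. Since $\sum_j(\ell_j+1)=m+1$, this gives (2.1). On the inner cone, the same integration gives $\prod_iW_{S_i}(v-\varepsilon\theta_i)$, which proves (2.2). ∎

*Proof of Lemma 2.2.* Let $F(u):=\prod_k\Phi(u+v_k)$, and shift $v$ so that $F(0)=1/e$. The numbers $t_j:=-\log\Phi(v_j)$ then sum to one.

**Step 1: The range of $v$.** Since $p_j\ge(1-\Phi(v_j))/e$, we have $v_j\ge(1-o(1))\beta$ and $t_j\le3p_j$. For fixed $\eta>0$, the columns with $v_j>(1+\eta)\beta$ contribute $o(1)$ to $\sum_jt_j$. Hence at least $d/(4\log^2d)$ columns have $v_j\le2\beta$, and so $F(-2\beta)=o(d^{-3})$. The inequality
$$d^{-3}\le p_j\le F(-2\beta)+1-\Phi(v_j-2\beta)$$
now forces $v_j\le4\beta$. Because $-\log\Phi(x)\sim\phi(x)/x$ as $x\to\infty$, for each fixed $y$,
$$-\log F(y/\beta)=(1+o(1))\sum_jt_je^{-yv_j/\beta}\longrightarrow e^{-y}.$$
The left side is convex in $y$. Hence $F(y/\beta)\le e^{-20|y|}$ for all $y$ below a fixed negative constant, once $d$ is large.

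**Step 2: The integrals.** Put $\rho:=\phi/\Phi$. Then $(\log\rho)'(x)=-x-\rho(x)$ and $-1\le(\log\rho)''\le0$ [15]. With $\nu:=(x+\rho(x))/\beta$, it follows that
$$e^{-\nu y-y^2/(2\beta^2)}\le\rho(x+y/\beta)/\rho(x)\le e^{-\nu y}.$$
For $1\le n\le3$ and $x_a\in[\beta/2,5\beta]$, dominated convergence therefore gives, uniformly,
$$\Psi(x_1,\dots,x_n):=\int F(u)\prod_a\rho(u+x_a)\,\mathrm du=\frac{1+o(1)}\beta\,\Gamma\Big(\sum_a\frac{x_a}\beta\Big)\prod_a\rho(x_a).\tag{5.1}$$
Under the probability density proportional to this integrand, the same domination gives $\mathbb Eu^2\le C\beta^{-2}$.

We have $W_S(v)=\Psi((v_j)_{j\in S})$. In particular $p_j\asymp\rho(v_j)/\beta$, which forces $v_j/\beta\to1$ outside $A$. Part (1) for $v'=v$ follows from (5.1). Replacing $v$ by $v'$ replaces $F$ by a function between $F(\cdot-\beta^{-2})$ and $F(\cdot+\beta^{-2})$. Shifting the $x_a$ by $O(\beta^{-2})$ changes (5.1) by a factor $1+o(1)$, so (1) holds in general.

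**Step 3: Factorization.** Keep $F$ fixed and differentiate under the integral. Since $(\log\rho)'$ is 1-Lipschitz, $\partial_a\log\Psi=-x_a+o(1)$. Applied to $p_j=\Psi(v_j)$, this gives $|v_j-v_k|\le C\Delta_{jk}/\beta$. The mixed derivative of $\log\Psi(x,y)$ is a covariance of two 1-Lipschitz functions of $u$, so it is $O(\beta^{-2})$.

Take $\omega_j:=\Psi(v_j,v_j)^{1/2}$. The first derivatives give the first bound in (2). Integrating the mixed derivative over $[v_j,v_k]^2$ gives the second. ∎

*Proof of Corollary 2.3.* Heights of neighbors differ by at most one, so $0\le\theta_{ik}\le d$. By (2.2), the left side of (2.3) equals
$$\sum_i\sum_{k\notin S_i}\theta_{ik}\int_0^\varepsilon\frac{W_{S_i\cup\{k\}}}{W_{S_i}}(v-\eta\theta_i)\,\mathrm d\eta,$$
and Lemma 2.2(1) applies.

Root $T$ at column $d$, and let $j(i)$ be the element of $S_i$ farthest from the root. Then $\theta_{ik}$ is within one of $(h_k-h_{j(i)})_+$. The sum of $|S_i|$ over rows with $j(i)=j$ is $\ell_j+2$, except that it is $\ell_d$ at the root. The total error is $O(m+d)=O(m)$, which proves (2.4). ∎

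*Proof of Proposition 3.1.* Let $K$ be the transition matrix of the random walk with conductances $W_{jk}$. Let $\mu$ be its stationary law, and set $s:=\|\mu\|^2$ and $\mu_*:=\max_j\mu_j$.

**Step 1: Mixing.** Lemma 2.2 gives $\mu_j\asymp p_j$, with ratio tending to one outside $A$. Hence $s=(1+o(1))\|p\|^2\asymp1/d$ and $\mu_*\le C\log^2d/d$. The lemma also gives $K_{jk}\asymp\mu_k$ for $k\ne j$. Any two rows of $K$ thus overlap in mass at least $c$. Total variation contraction for $n-1$ steps, followed by one further step, yields
$$|K^n_{jk}-\mu_k|\le Ce^{-cn}\mu_k\qquad(n\ge1).\tag{5.2}$$

**Step 2: Subtree probabilities.** Let $\Pi:=\mathbf e\mu^T$ and
$$M:=(I-K+\Pi)^{-1}=I+\sum_{n\ge1}(K^n-\Pi).$$
The matrix $I-K+\eta\Pi$ has determinant $\eta/\det M$ and inverse $M+(\eta^{-1}-1)\Pi$. Jacobi's identity for complementary principal minors gives, as $\eta\to0$,
$$\det(I-K)_{S^c}=\mu_S^T\operatorname{adj}(M_S)\,\mathbf e\,/\det M.$$
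By (5.2), $|M_{jk}-I_{jk}|\le C\mu_k$. If $|S|\le2d^{2/3}$, then $\mu(S)\to0$. The power series for $\log\det M_S$ and $M_S^{-1}$ then show that the numerator is $(1+o(1))\mu(S)$.

Give edge $jk$ the weight $\mu_jK_{jk}$, and let $T_0$ be a tree on $S$. By the matrix-tree theorem, its extensions to a spanning tree have total additional weight $\det(I-K)_{S^c}\prod_{j\notin S}\mu_j$. Dividing by the case $|S|=1$ gives
$$\mathbb P(T_0\subseteq T)=(1+o(1))\,\mu(S)\,\frac{\prod_{jk\in T_0}\mu_jK_{jk}}{\prod_{j\in S}\mu_j}.\tag{5.3}$$
The case $|S|=2$ is the first claim in (1).

**Step 3: Tails.** Let $(\gamma_n)$ be the walk started at $j$, and let $l\le d^{2/3}$. States with $\mu_k\ge1/(2d)$ carry at least half the mass. Except with probability $Ce^{-cl}$, the first $l/2$ steps make at least $cl$ visits to such states. If these states are distinct, each later step hits one of them with probability at least $c'l/d$, for an absolute $c'>0$. Hence $\gamma_0,\dots,\gamma_{l-1}$ are distinct with probability at most $Ce^{-cl^2/d}$.

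Since $K_{jk}\le C\mu_k$, the second moment of $\mu_*+\sum_{n<l}\mu_{\gamma_n}$ is at most $C(l^2s^2+l\mu_*^2)$. Sum (5.3) over paths from $j$ to $k$, bound the last transition by $C\mu_k$, and apply Cauchy–Schwarz:
$$\mathbb P(\operatorname{dist}_T(j,k)=l)\le Cd^{-1}(l+\sqrt l\log^2d)\,e^{-cl^2/d}.$$
A distance exceeding $d^{2/3}$ requires some vertex at distance exactly $\lfloor d^{2/3}\rfloor$ from $j$. By the same bound, this has superpolynomially small probability. Summing over $l$ completes (1).

**Step 4: The limit.** Fix a shape with leaves $x_1,\dots,x_n$ and $n-2$ branch points of degree three. Subdivide its $2n-3$ edges into paths with lengths in $[\eta\sqrt d,\sqrt d/\eta]$, for fixed $\eta>0$. Let $l$ be the total length.

Label the nonleaf positions by elements of $[d]$, allowing repetitions. Give a labelling the weight
$$\prod_{\text{branch labels }y}\mu_y^2\ \prod_{\text{paths }\gamma}\frac{K(\gamma)}{\mu_{\mathrm{end}(\gamma)}},$$
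where $K(\gamma)$ is the product of transition probabilities along $\gamma$. For injective labellings this is the fraction in (5.3). By (5.2), the total weight is $(1+o(1))s^{n-2}$. Normalize the weights to a probability law.

Given the branch labels, the paths are independent Markov bridges. The joint law of any fixed number of interior labels is therefore at most a constant times the product law $\mu\otimes\dots\otimes\mu$. The ratio is $1+o(1)$ if the positions are at least $\log d$ from one another and from the path ends. Chebyshev's inequality then shows that the sum of $\mu$ over all labels is $(1+o_{\mathbb P}(1))ls$. A repetition involving a leaf or branch point has probability $O(l\mu_*+\mu_*^2/s)=o(1)$.

Let $N$ count the pairs of interior positions with equal labels, and consider its $r$th factorial moment. Collections of pairs that form a graph with $a$ vertices and $b$ components contribute $O(l^a\mu_*^{a-b})$. This is $o(1)$ unless $a=2b$, that is, unless the pairs are disjoint. Disjoint pairs that violate the spacing condition contribute $O(l^{2r-1}s^r\log d)=o(1)$. The remaining ones contribute $(1+o(1))(l^2s/2)^r$. By the method of moments, $\mathbb P(N=0)=e^{-l^2s/2}+o(1)$.

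By (5.3), the subtree spanned by $x_1,\dots,x_n$ has the prescribed shape and lengths with probability at least
$$(1-o(1))\,s^{(2n-3)/2}\,(l\sqrt s)\,e^{-l^2s/2}.$$
These lower bounds form Riemann sums for the density in §1.2. That density has total mass one, so letting $\eta\to0$ proves (2). ∎

*Proof of Theorem 1.2.* Write $p_j=E_j/\sum_kE_k$, with independent gamma variables $E_j$ of shape $\kappa$ and mean one. Uniformly in $\kappa$, we have $\mathbb Ee^{E_j/2}\le2$ and $\mathbb P(E_j\le x)\le ex$. With probability tending to one, $p$ is therefore spread, $|A|=o(d)$, and $d\|p\|^2=(1+o(1))(1+1/\kappa)$. Condition on such a $p$.

Take $\varepsilon=t/(\sqrt{\kappa(\kappa+1)}\,d^{3/2}\beta)$ in Corollary 2.3. By Proposition 3.1(1), the expected number of edges meeting $A$ is $O(|A|)$. So the pairs $(i,k)$ for which $S_i\cup\{k\}$ meets $A$ have total weight $\sum|S_i|p_k=o_{\mathbb P}(m)$. Since $\theta_{ik}\le1+\operatorname{dist}_T(j(i),k)$, we also have
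$$\mathbb E\sum_{i,k}|S_i|p_k\theta_{ik}^2\le Cmd.$$
By Cauchy–Schwarz, replacing every $\chi_{ik}$ by one changes (2.3) by $o_{\mathbb P}(1)$. Because $\ell_j+2=\kappa+1$, formula (2.4) gives
$$-\log\mathbb P(\mathrm{ER}(\varepsilon)\mid X^\star,p)=t\,\Theta_d+o_{\mathbb P}(1),\qquad\Theta_d:=\frac{\|p\|}d\sum_{j,k}p_k(h_k-h_j)_+.$$

Three averages occur in $\Theta_d$: over $j$, over $k$, and in the formula for $h$. Replace each by an average over its own independent sample of size $n$. By Proposition 3.1(1), the expected absolute error is at most $C/\sqrt n$, and the same bound holds for $\Theta$. The $3n$ sample points are distinct with probability tending to one, so the sampled quantities converge by Proposition 3.1(2). Hence $\Theta_d\to\Theta$ in law, and bounded convergence gives the stated limit.

Compactness gives $\Theta<\infty$. If $\Theta=0$, then $H$ is constant, by continuity and full support. But $\lambda$ has no atoms, so moving a distance $\eta$ inward from a leaf changes $H$ by $-\eta+o(\eta)$. Thus $\Theta>0$. ∎

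*Proof of Proposition 4.1.* For large $d$ we have $\alpha>d$, so every tree has $\ell\ge0$. Put $a:=(m+1)/d$. As a reference law, take $T$ uniform and $p\sim\mathrm{Dir}_{a\mathbf e}$, independently. The density of (2.1) with respect to this law is $L_1L_2$, where
$$L_1:=\frac{\mathrm d\,\mathrm{Dir}_{\ell+\mathbf e}}{\mathrm d\,\mathrm{Dir}_{a\mathbf e}}(p),\qquad L_2:=d^{d-2}\,\mathrm{UST}_p(T).$$
This density has integral at most one. It converges to one in $L^1$ provided that both factors tend to one in probability under the reference law.

The parameters $a_j:=\ell_j+1$ have sum $da$ and satisfy $|a_j-a|\le\deg_Tj$. Since $(\log\Gamma)''\le C/a$ in this range,
$$\mathbb E[\sqrt{L_1}\mid T]=\prod_j\frac{\Gamma((a+a_j)/2)}{\sqrt{\Gamma(a)\Gamma(a_j)}}\ge\exp\Big(-\frac Ca\sum_j(\deg_Tj)^2\Big).$$
The sum has expectation $O(d)$, and $d/a\to0$. As $\mathbb EL_1=1$, it follows that $L_1\to1$.

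The Dirichlet variance formula and gamma tail bounds give
$$\frac1d\sum_j(dp_j-1)^2=O_{\mathbb P}(1/a),\qquad\max_j(dp_j-1)^2=O_{\mathbb P}(\log d/a).$$
Normalize the weights of Lemma 2.2(2) so that $\sum_j\omega_j=1$. Uniformly in $T$, that lemma gives
$$\mathrm{UST}_p(T)=(1+o_{\mathbb P}(1))\prod_j\omega_j^{\deg_Tj-1}.$$
The product is the law of the tree whose Prüfer code has $d-2$ independent letters with law $\omega$. One letter has $\chi^2$-divergence $d^{-1}\sum_j(d\omega_j-1)^2=O_{\mathbb P}(1/a)$ from the uniform law. The whole code thus has divergence $o_{\mathbb P}(1)$, so $L_2\to1$. All three claims now transfer from the reference law. ∎

*Proof of Lemma 4.2.* We use Joyal's decomposition of a doubly rooted tree into a sequence of rooted trees [9]. There are $d^d$ triples $(T,J,J')$, and $d!\prod_iy_i^{y_i-1}/y_i!$ of them have component sizes $(y_1,\dots,y_n)$. Hence
$$\mathbb P\big((Y_1,\dots,Y_\tau)=(y_1,\dots,y_n)\big)=\frac1{r_d}\prod_i\pi_{y_i},\qquad\pi_k:=\frac{k^{k-1}e^{-k}}{k!},\quad r_k:=\frac{k^ke^{-k}}{k!}.\tag{5.4}$$
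Given $\tau$, the sizes are exchangeable. Because $d\alpha\in\mathbb Z$, rotating them by $i$ places turns $\mathcal Z(0)$ into $\mathcal Z(b_i\alpha)$. Thus $Z$ has the law of $\mathcal Z(b_I\alpha)$, with $I$ uniform on $\{0,\dots,\tau-1\}$.

The rest is a level-crossing argument of the kind used in queueing theory. The points $b_i\alpha$ are distinct modulo one. Between them $\mathcal Z$ has slope $-2\tau$, and at $b_i\alpha$ it jumps from $\mathcal Z(b_i\alpha)-1$ to $\mathcal Z(b_i\alpha)+1$. For continuous $\varphi$, a primitive of $\varphi$ composed with $\mathcal Z$ has zero net change around the circle. Therefore
$$\int_0^1\varphi(\mathcal Z(\xi))\,\mathrm d\xi=\frac1\tau\sum_{i=0}^{\tau-1}\frac12\int_{-1}^1\varphi(\mathcal Z(b_i\alpha)+y)\,\mathrm dy.$$
Taking expectations proves the lemma. ∎

*Proof of Proposition 4.3.* Write $e(x):=e^{2\pi\mathrm ix}$. The Fourier series of the sawtooth gives
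$$\mathcal Z(\xi)=\sum_{q\ne0}c_q\,e(-q\xi),\qquad c_q=\frac{\mathrm i\,\Sigma_q}{\pi q},\qquad\Sigma_q:=\sum_{i=0}^{\tau-1}e(qb_i\alpha).$$
For $d\nmid q$, put $\delta:=\langle q\alpha\rangle$. We first show that
$$\mathbb E|\Sigma_q|^4\le Cd/\delta,\qquad\mathbb E|\Sigma_q|^2\ge c\sqrt{d/\delta}.\tag{5.5}$$

Summing (5.4) over compositions shows that $(r_k)$, with $r_0=1$, is the renewal sequence of $(\pi_k)$. So integers $0\le n_1\le\dots\le n_k<d$ all occur among the $b_i$ with probability $r_{n_1}r_{n_2-n_1}\cdots r_{d-n_k}/r_d$. Stirling's formula gives $r_k=(2\pi k)^{-1/2}+O(k^{-3/2})$. Comparing with the binomial series,
$$R(z):=\sum_kr_kz^k=(2-2z)^{-1/2}+O(1)\qquad(|z|<1).$$

**Step 1: The fourth moment.** Expand $|\Sigma_q|^4$ and sort the four points, breaking ties by index. Each of the 24 orders contributes
$$r_d^{-1}[z^d]\prod_{a=0}^4R_a(z\,e(\vartheta_a)),$$
where $R_a\in\{R,R-1\}$ and consecutive phases $\vartheta_a$ differ by $\pm q\alpha$.

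On the circle $|z|=1-1/d$, at least one of any two consecutive factors is $O(\delta^{-1/2})$. Apply this to two disjoint pairs of factors. The modulus of the product is then at most $C\delta^{-1}\sum_a|1-z\,e(\vartheta_a)|^{-3/2}$, whose mean on the circle is $O(\sqrt d/\delta)$. Cauchy's formula gives the first bound in (5.5).

**Step 2: The second moment.** Let $w_n:=\sum_{k<n}r_kr_{n-k}=\frac12+O(n^{-1/2})$ and $a_k:=(k+1)^{-1/2}$. Then
$$r_d\,\mathbb E|\Sigma_q|^2=w_d+2\sum_{k=1}^{d-1}r_kw_{d-k}\cos(2\pi k\delta)=\frac1{\sqrt{2\pi}}\sum_{k=1}^{d-1}a_k\cos(2\pi k\delta)+O(1).$$
Since $d\delta\in\mathbb Z$, two summations by parts turn the last sum into
$$-\frac{a_0+a_d}2+\sum_{k=1}^{d-1}(a_{k-1}-2a_k+a_{k+1})\frac{\sin^2(\pi k\delta)}{2\sin^2(\pi\delta)}.$$
The summands are nonnegative, and those with $k\le1/(2\delta)$ are at least $ck^{-1/2}$. Hence $r_d\,\mathbb E|\Sigma_q|^2\ge c\delta^{-1/2}-C$. This proves the second bound when $\delta$ is below an absolute constant.

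For the remaining $\delta$, let $N$ count the indices $i$ with $\{Y_i,Y_{i+1}\}=\{1,2\}$. Then
$$\mathbb EN=\frac{2\pi_1\pi_2}{r_d}\sum_{k=0}^{d-3}r_kr_{d-3-k}\ge c\sqrt d.$$
Group consecutive sizes into pairs, and condition on everything except the order within each pair. These orders are independent and uniform, and each affects one term of $\Sigma_q$. A pair $\{1,2\}$ contributes variance $\frac14|1-e(\delta)|^2\ge4\delta^2$. Averaging over the two ways of pairing gives $\mathbb E|\Sigma_q|^2\ge2\delta^2\,\mathbb EN$. This completes (5.5).

**Step 3: Summing the frequencies.** Norms now refer to the joint law of the tree, $J$, $J'$, and $\xi$. Parseval's identity and (5.5) give $\|\mathcal Z\|_2\ge c\sigma$. To bound $\|\mathcal Z\|_3$, divide the frequencies into three classes.

(a) The multiples of $d$ contribute $(\tau/d)f(-d\xi)$, which is bounded by one.

(b) If $\langle q\alpha\rangle\ge1/(4|q|)$, then $\|c_q\|_4\le Cd^{1/4}|q|^{-3/4}$. By the Hausdorff–Young and Minkowski inequalities, this class has $L^3$ norm at most $(\sum_q\|c_q\|_3^{3/2})^{2/3}\le Cd^{1/4}$.

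(c) Suppose that $0<\langle q\alpha\rangle<1/(4|q|)$. Let $n$ be the integer nearest $q\alpha$, let $q'>0$ be the reduced denominator of $n/q$, and write $q=lq'$. Then
$$\langle q\alpha\rangle=|l|\langle q'\alpha\rangle,\qquad1/d\le\langle q'\alpha\rangle<1/(4q'),$$
so $q'<d$. Two such denominators $q'<q''$ belong to distinct fractions, each within $1/(4q'^2)$ of $\alpha$. Hence $1/(q'q'')<1/(2q'^2)$, that is, $q''>2q'$.

For fixed $l$, distinct unordered pairs of frequencies $lq'$ therefore have distinct sums. The corresponding part of the series has fourth moment in $\xi$ at most $2(\sum_{q'}|c_{lq'}|^2)^2$. By Minkowski's inequality and (5.5), its $L^4$ norm is at most
$$C\Big(\sum_{q'}\|c_{lq'}\|_4^2\Big)^{1/2}\le C|l|^{-5/4}\sigma.$$
This is summable over $l\ne0$.

Since $\sigma\ge d^{1/4}$, the three classes together give $\|\mathcal Z\|_3\le C\sigma$. Hölder's inequality $\|\mathcal Z\|_2^4\le\|\mathcal Z\|_1\|\mathcal Z\|_3^3$ then gives $\|\mathcal Z\|_1\ge c\sigma$. By Lemma 4.2, corresponding norms of $Z$ and $\mathcal Z$ differ by at most one. ∎

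*Proof of Theorem 1.3.* Take $\varepsilon=t/(m\beta\sigma)$. By Proposition 4.1, with probability tending to one, $X^\star$ is binary and $p_k=(1+o(1))/d$ uniformly, so $A$ is empty. Also $\ell_j+2=(1+o(1))\alpha$ uniformly. Corollary 2.3 and Proposition 4.1 give
$$\mathbb P(\mathrm{ER}^c(\varepsilon))=\mathbb E[1-e^{-t\Lambda}]+o(1),\qquad\Lambda:=\frac1{\sigma d^2}\sum_{j,k}(h_k-h_j)_+=\frac{\mathbb E[\,|Z|\mid T\,]}{2\sigma},$$
with $T$ uniform. By Proposition 4.3, $\mathbb E\Lambda\ge c$ and $\mathbb E\Lambda^2\le C$. The upper bound follows from $1-e^{-x}\le x$. The Paley–Zygmund inequality gives $\mathbb P(\Lambda\ge c)\ge c$ after decreasing $c$, and this proves the lower bound. ∎

## 6. Discussion

A penalty calibrated on the Birkhoff polytope can be too large by a factor of order $\sqrt d$ once a single source is removed. The cause is the split tree, whose typical paths have about $\sqrt d$ edges. Along a path, the regularizer shifts the dual variables by increments $f(b_i\alpha)$. These add up coherently when $m\equiv\pm1\pmod d$, and largely cancel when $m/d$ is badly approximable.

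Theorem 1.3 is less complete than Theorem 1.2. It fixes the order of every sufficiently small quantile of $\overline\varepsilon$. It does not give a limit law, and it does not show that the failure probability tends to one as $t\to\infty$.

Two ranges of sizes remain open. When $m$ is comparable to $d$, rows can split among three or more targets, and the split tree becomes a hypertree. We conjecture that Theorem 1.3 persists there. It would give a threshold of order $d^{-5/4}/\sqrt{\log d}$ for consecutive Fibonacci sizes. When $1<\gcd(m,d)<d$, vertices can be degenerate, and Proposition 1.1 no longer describes the inner cones.

## References

1. D. Aldous, The continuum random tree III, *Ann. Probab.* 21 (1993).
2. E. Archer and M. Shalev, The GHP scaling limit of uniform spanning trees of dense graphs, *Random Structures Algorithms* 65 (2024).
3. M. Camarri and J. Pitman, Limit distributions and random trees derived from the birthday problem with unequal probabilities, *Electron. J. Probab.* 5 (2000).
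4. S. Caracciolo, G. Sicuro, and A. Sportiello, Spanning trees in the assignment problem: two theorems and two conjectures, arXiv:2608.22308.
5. M. Dyer, A. Frieze, and C. McDiarmid, On linear programs with random costs, *Math. Program.* 35 (1986).
6. M. P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584.
7. M. P. Friedlander, S. Kubal, Y. Plan, and M. S. Scott, Average-case thresholds for exact regularization of linear programs, arXiv:2510.13083.
8. A. González-Sanz and M. Nutz, Quantitative convergence of quadratically regularized linear programs, arXiv:2408.04088.
9. A. Joyal, Une théorie combinatoire des séries formelles, *Adv. Math.* 42 (1981).
10. V. Klee and C. Witzgall, Facets and vertices of transportation polytopes, in *Mathematics of the Decision Sciences, Part 1*, AMS, 1968.
11. O. L. Mangasarian and R. R. Meyer, Nonlinear perturbation of linear programs, *SIAM J. Control Optim.* 17 (1979).
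12. G. Mordant, A central limit theorem for the random assignment problem, arXiv:2608.05123.
13. C. Nair, B. Prabhakar, and M. Sharma, Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures, *Random Structures Algorithms* 27 (2005).
14. Y. Peres and D. Revelle, Scaling limits of the uniform spanning tree and loop-erased random walk on finite graphs, arXiv:math/0410430.
15. M. R. Sampford, Some inequalities on Mill's ratio and related functions, *Ann. Math. Statist.* 24 (1953).
16. Y. Xu, Random matching between distinct distributions in two dimensions, arXiv:2610.40509.
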